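\documentclass[11pt,reqno]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Lc{{\mathcal L}}
\def\Sc{{\mathcal S}}
\def\Tc{{\mathcal T}}
\def\eps{\varepsilon}

\begin{document}
\title{Where Na\"{i}ve Agents Stop under Probability Distortion:\\ Thresholds, Equilibria, and Cantor Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A driftless geometric Brownian motion is to be stopped by an agent with a continuous nondecreasing payoff and a probability distortion $w$. Huang, Nguyen-Huu and Zhou asked whether, as in their examples, the na\"{i}ve agent must either never stop or follow a threshold law that is already an equilibrium. We show that this fails for every $w$ other than the identity, and we determine how far each alternative extends. Threshold-type na\"{i}ve laws are equilibria for all payoffs if and only if $w(p)=p^k$ with $k\ge1$. For every other $w$, there are payoffs for which strategic reasoning leaves such a law with only arbitrarily short continuation intervals. We also give an explicit necessary and sufficient condition on $w$ for the na\"{i}ve agent never to stop below the supremum of the payoff, whatever the payoff. Finally, let the payoff be strictly increasing, $w(p)\asymp p^\gamma$ with $0<\gamma<1$, and $1-w(1-p)\asymp p^\delta$. The na\"{i}ve stopping set is then empty if $\delta>\gamma$, is at most countable if $\delta=\gamma$, and can be a Cantor set if $\delta<\gamma$. Letting $w$ vary with the exponents fixed, we characterize the compact sets that occur when $\delta=\gamma$, and show that the supremum of the possible Hausdorff dimensions is $\gamma$ when $\delta<\gamma$.
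\end{abstract}

\section{Introduction}

An agent who weighs probabilities nonlinearly will often abandon the stopping plan that she finds best today. Since \cite{S55}, three responses to this time-inconsistency have been distinguished. The \emph{pre-committed} agent binds herself to her initial plan. The \emph{na\"{i}ve} agent makes a new plan at every moment, and stops only when the current plan tells her to. The \emph{sophisticated} agent looks for an equilibrium among her successive selves.

\cite{HNZ20} connect the last two types. Following \cite{HN18}, they represent one level of strategic reasoning by an operator $\Theta$ on stopping laws. For one-dimensional diffusions they prove, under mild conditions, that its iterates converge to an equilibrium. In particular, the na\"{i}ve law $\hat\tau$ generates an equilibrium $\hat\tau_*=\lim_n\Theta^n\hat\tau$. They compute both laws in several models with probability distortion, all of which reduce to stopping a driftless geometric Brownian motion. Each time, one of two things happens:
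\begin{itemize}
\item[(a)] $\hat\tau$ never stops, and $\hat\tau_*$ stops at once;
\item[(b)] $\hat\tau$ is of threshold type, and $\hat\tau_*=\hat\tau$.
\end{itemize}
Their paper ends by asking whether this dichotomy is a general fact. We show that it fails for every distortion $w$ other than the identity (Corollary~\ref{cor:identity}), and we find the exact scope of each alternative. Payoffs are continuous and nondecreasing throughout.

Our first objective concerns (b). Theorem~\ref{thm:power} states that threshold-type na\"{i}ve laws are equilibria for all payoffs if and only if $w(p)=p^k$ with $k\ge1$. No smoothness or shape condition on $w$ is assumed. For any other $w$ and any $\eps>0$, we construct a payoff for which the na\"{i}ve agent continues on all of $(0,1)$ and stops at $1$, while no continuation interval of $\hat\tau_*$ is longer than $\eps$. This applies even to the quadratic distortions for which (b) was first observed. The failure also occurs in ordinary models. For a call option and a convex cubic distortion, strategic reasoning lowers the exercise threshold from four times the strike to three times the strike, and needs infinitely many levels to do so.

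Our second objective concerns (a). \cite{ES15} prove that a na\"{i}ve agent never stops when the overweighting of small probabilities dominates the ratios of one-sided derivatives of the payoff. Theorem~\ref{thm:never} dispenses with derivatives. The agent never stops below the supremum of the payoff, whatever the payoff, if and only if
\[
\lim_{c\downarrow0}\ \sup_{0<t\le1}\frac{w(ct)}{1-w(1-t)}>0 .
\]
This separates the three inverse $S$-shaped families considered in \cite{HNZ20}. The condition holds for the family of \cite{Prelec98}, and fails for those of \cite{TK92} and \cite{GE87}.

We then ask how large the na\"{i}ve stopping set of a strictly increasing payoff can be. Suppose $w(p)\asymp p^\gamma$ and $1-w(1-p)\asymp p^\delta$, with $0<\gamma<1$. Theorem~\ref{thm:size} shows that the set is empty for $\delta>\gamma$, is at most countable for $\delta=\gamma$, and can be a Cantor set for $\delta<\gamma$. The Tversky--Kahneman and Goldstein--Einhorn families lie exactly at the transition $\delta=\gamma$. There, a compact set occurs for some distortion and payoff if and only if it does not contain arbitrarily long increasing sequences with nondecreasing gaps. For $\delta<\gamma$, the Hausdorff dimension is at most $\gamma$, and no smaller bound holds for all distortions with these exponents.

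Several other works are close to ours. \cite{XZ13} solve the pre-committed problem for various shapes of payoff and distortion, and we use their description of the attainable distributions. \cite{HH24} extend never-stopping to mixtures of expected utility and prospect theory, and \cite{Duraj} studies na\"{i}ve and sophisticated stopping under general risk preferences. \cite{HHT17} show that a na\"{i}ve agent may stop if she can randomize; like \cite{HNZ20}, we allow no external randomization. Comparisons of the weights given to gains and losses appear in \cite{SZ05}, and comparisons of utility and weighting exponents in the discrete casino model of \cite{HHOZ19}. \cite{HZ24} count the rounds of reasoning that lead from the na\"{i}ve to the sophisticated strategy in a finite binomial tree. To our knowledge, these works do not contain the characterizations above. The proof of Theorem~\ref{thm:power} borrows two classical ideas: Perron's method, and the derivation of the casino inequality from affine invariance in \cite{DS65}.

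Section~\ref{sec:model} sets up the model. Section~\ref{sec:threshold} treats alternative (b), and Section~\ref{sec:never} treats alternative (a) and the size of the stopping set. Section~\ref{sec:conclusions} concludes. The longer constructions are in the appendices.

\section{Na\"{i}ve and Equilibrium Stopping Laws}\label{sec:model}

Let $dX^x_t=\sigma X^x_t\,dB_t$ with $X^x_0=x>0$ and $\sigma>0$, and set $X^x_\infty:=\lim_{t\to\infty}X^x_t=0$. Let $\Tc$ be the set of possibly infinite stopping times of the augmented natural filtration. This is the model of Section 4.1 in \cite{HNZ20}.

A \emph{distortion} is a continuous, strictly increasing $w:[0,1]\to[0,1]$ with $w(0)=0$ and $w(1)=1$. We write $\bar w(t):=1-w(1-t)$. A \emph{payoff} is a continuous nondecreasing $u:[0,\infty)\to[0,\infty)$ with $u(0)=0$. The objective functional is
\[
J(x;\tau):=\E_w[u(X^x_\tau)],\qquad\text{where}\quad \E_w[Z]:=\int_0^\infty w(\P[Z>z])\,dz .
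\]

A \emph{stopping law} is a Borel map $\tau:(0,\infty)\to\{0,1\}$. It prescribes stopping on $\ker(\tau):=\{\tau=0\}$. With $\Lc^*\tau(x):=\inf\{t>0:X^x_t\in\ker(\tau)\}$, define $\Theta\tau(x)$ to be $0$, $1$ or $\tau(x)$ according as $J(x;\Lc^*\tau(x))$ is less than, greater than or equal to $u(x)$. The law $\tau$ is an \emph{equilibrium} if $\Theta\tau=\tau$. It is of \emph{threshold type} if $\tau=1_{(0,b)}$ with $0<b<\infty$. Its \emph{continuation intervals} are the components of $(0,\infty)\setminus\overline{\ker(\tau)}$.

For a function $h$ and $0\le a<b<\infty$, put
\[
h_{ab}(x):=h(a)+w\Big(\frac{x-a}{b-a}\Big)\big(h(b)-h(a)\big),\qquad a\le x\le b .
\]
We use the following results of \cite{HNZ20}; see Proposition 3.1, Theorem 4.1 and Appendix B there. The value $J(x;\Lc^*\tau(x))$ equals $u(x)$ on $\overline{\ker(\tau)}$, and equals $u_{ab}(x)$ on a bounded continuation interval $(a,b)$. Moreover,
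\begin{equation}\label{kernel}
\ker(\Theta\tau)=\ker(\tau)\cup\{x:J(x;\Lc^*\tau(x))<u(x)\},
\end{equation}
and $\tau_*:=\lim_n\Theta^n\tau$ exists and is an equilibrium. In particular, $u\le u_{ab}$ on each bounded continuation interval $(a,b)$ of an equilibrium.

\begin{Definition}
The na\"{i}ve stopping set is $N(u):=\{x>0:\sup_{\tau\in\Tc}J(x;\tau)=u(x)\}$. The na\"{i}ve law $\hat\tau$ is the stopping law with kernel $N(u)$, and $\hat\tau_*:=\lim_n\Theta^n\hat\tau$.
\end{Definition}

Thus the na\"{i}ve agent stops whenever stopping at once is optimal. We return to ties in Remark~\ref{rem:ties}.

A \emph{gamble at $x$} is a random variable $Y\ge0$ with $\E[Y]\le x$. For nondecreasing $h:[0,\infty)\to[0,\infty)$, define
\[
Vh(x):=\sup\{\E_w[h(Y)]:Y\text{ is a gamble at }x\}.
\]
Every $X^x_\tau$ is a gamble at $x$. Conversely, by Lemma 3.2 of \cite{XZ13}, every distribution on $(0,\infty)$ with mean at most $x$ is that of some $X^x_\tau$. Approximating $Y$ by $(1-\frac1n)Y+\frac xn$ and using Fatou's lemma, we get $\sup_\tau J(x;\tau)=Vu(x)$. Hence $N(u)=\{x>0:Vu(x)=u(x)\}$.

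Let $Q_Y$ be the probability measure on $[0,\infty)$ with $Q_Y((y,\infty))=w(\P[Y>y])$. Then $\E_w[h(Y)]=\int h\,dQ_Y$ for nondecreasing $h$. Consequently $V$ is monotone, positively homogeneous, and commutes with adding constants. The function $Vh$ is nondecreasing and $Vh\ge h$. For a payoff $u$, the function $Vu$ is left-continuous, since $\E_w[u(\lambda Y)]\uparrow\E_w[u(Y)]$ as $\lambda\uparrow1$. Two-point gambles give
\begin{equation}\label{twopoint}
Vh\ge h_{ab}\quad\text{on }[a,b].
\end{equation}

For a gamble $Y$ at $x$, we separate gains from losses by writing
\begin{equation}\label{gainloss}
\E_w[u(Y)]-u(x)=\int_x^\infty w(\P[Y>y])\,du(y)-\int_0^x\bar w(\P[Y\le y])\,du(y).
\end{equation}
Set $F(r):=\P[Y\le x-r]$ and $m:=\E[(x-Y)^+]$. Since $\E[(Y-x)^+]\le m$, we have $m>0$ unless $Y=x$ a.s., and
\begin{equation}\label{budget}
m=\int_0^xF(r)\,dr,\qquad \P[Y>y]\le\frac m{y-x}\quad\text{for }y>x .
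\end{equation}

Finally, we recall a classical inequality. If $f\ge0$ is bounded, nonincreasing and integrable, then
\begin{equation}\label{hardy}
\int_0^\infty f(r)^k\,d(r^k)\le\Big(\int_0^\infty f(r)\,dr\Big)^k\quad\text{for }k\ge1,
\end{equation}
and the inequality is reversed for $0<k<1$. Indeed, $rf(r)\le\Phi(r):=\int_0^rf$, and the two sides are the integrals of $k(rf)^{k-1}f$ and $k\Phi^{k-1}f$ over $\{f>0\}$.

\section{Threshold-Type Na\"{i}ve Laws}\label{sec:threshold}

\subsection{The Characterization}

\begin{Theorem}\label{thm:power}
Let $w$ be a distortion.
\begin{itemize}
\item[(i)] Suppose $w(p)=p^k$ for some $k\ge1$. Then, for every payoff whose na\"{i}ve law is of threshold type, this law is an equilibrium.
\item[(ii)] Suppose $w$ is not of this form, and let $\eps>0$. Then there is an eventually constant payoff for which $\hat\tau=1_{(0,1)}$, while every continuation interval of $\hat\tau_*$ has length at most $\eps$. For this payoff, stopping at once is the only optimal stopping time at $x=1$.
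\end{itemize}
\end{Theorem}

Part (i) is a maximum principle. For part (ii), we need a payoff that is low enough for the na\"{i}ve agent to continue, but high enough for the sophisticated agent to stop. We therefore take the upper envelope of the payoffs with the first property. Let $\Sc$ be the set of payoffs $v$ such that $v=1$ on $[1,\infty)$ and $Vv>v$ on $(0,1)$, and define
\[
U(x):=\sup_{v\in\Sc}v(x),\qquad x\ge0 .
\]
By \eqref{twopoint}, the function $w(x\wedge1)^{1+1/n}$ belongs to $\Sc$ for each $n$. Hence $w\le U\le1$ on $[0,1]$.

\begin{Lemma}\label{lem:envelope}
The function $U$ is continuous on $(0,\infty)$, satisfies $VU=U$, and obeys the casino inequality
\begin{equation}\label{casino}
U\big(a+r(b-a)\big)\ge U(a)+U(r)\big(U(b)-U(a)\big),\qquad 0\le a<b\le1,\quad 0\le r\le1 .
\end{equation}
Moreover, either $U=1$ on $(0,1]$, or $U$ is continuous and strictly increasing on $[0,1]$.
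\end{Lemma}

The next lemma shows that small changes to $U$ can place the na\"{i}ve threshold anywhere in $(0,1]$.

\begin{Lemma}\label{lem:realize}
For each $b\in(0,1]$, there are eventually constant payoffs $u_n$ converging pointwise to $U$ such that $N(u_n)=[b,\infty)$ and stopping at once is the only optimal stopping time at $b$.
\end{Lemma}

Both lemmas are proved in Appendix~\ref{app:A}.

\begin{proof}[Proof of Theorem~\ref{thm:power}]
(i) Let $N(u)=[b,\infty)$ and $h(x):=u(b)(x/b)^k$. Applying \eqref{hardy} to $f(y)=\P[Y>y]$ gives $Vh=h$. For $y>b$, we have $u(b)=Vu(b)\ge(b/y)^ku(y)$ by \eqref{twopoint}. Thus $u\le h$ on $\{0\}\cup[b,\infty)$. If $u-h$ were positive somewhere, it would attain its maximum $c>0$ at some $x\in(0,b)$. Then $Vu(x)\le Vh(x)+c=u(x)$, although $x\notin N(u)$. Hence $u\le h=u_{0b}$ on $(0,b)$, and $\Theta\hat\tau=\hat\tau$ by \eqref{kernel}.

(ii) Fix an integer $\ell\ge2/\eps$. By Lemma~\ref{lem:envelope}, one of the following cases occurs.

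\textbf{Case I:} $U$ is continuous and strictly increasing on $[0,1]$, and $U(r)>w(r)$ for some $r\in(0,1)$.

For $0\le a<c\le1$ with $c-a\ge\eps$, let $x=a+r(c-a)$. By \eqref{casino},
\[
U(x)-U_{ac}(x)\ge\big(U(r)-w(r)\big)\big(U(c)-U(a)\big).
\]
By compactness, the right side has a positive lower bound independent of $a$ and $c$. Take $u_n$ from Lemma~\ref{lem:realize} with $b=1$. These functions are monotone and their limit is continuous, so they converge uniformly on $[0,1]$. For large $n$, therefore, $u_n(x)>(u_n)_{ac}(x)$ for all such $a,c$. No such $(a,c)$ can then be a continuation interval of an equilibrium. Since $\ker(\hat\tau_*)\supseteq[1,\infty)$, the assertion follows.

In the other two cases we shall find $b\in(0,1]$ and $p_i\in(\frac{i-1}\ell,\frac i\ell)$ such that
\begin{equation}\label{goal}
U(p_ib)>w(p_i)U(b),\qquad i=1,\dots,\ell .
\end{equation}
This suffices. For large $n$, the payoff $u_n$ of Lemma~\ref{lem:realize} satisfies the same finitely many inequalities. Then each $p_ib$ lies in $\ker(\Theta\hat\tau)\subseteq\ker(\hat\tau_*)$, so the continuation intervals of $\hat\tau_*$ have length at most $2b/\ell$. As $X^{bx}=bX^x$, the payoff $x\mapsto u_n(bx)$ has the required properties.

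\textbf{Case II:} $U=1$ on $(0,1]$.

Here \eqref{goal} holds with $b=1$ and any choice of the $p_i$.

\textbf{Case III:} $U=w$ on $[0,1]$.

We cannot have $w(p)=p^k$ with $k<1$, since \eqref{casino} would fail for $a=\frac12$, $b=1$ and small $r$. Thus $w$ is not a power at all. By \eqref{casino} with $a=0$, the continuous nonnegative function $\psi(s):=-\log w(e^{-s})$ is subadditive on $[0,\infty)$. Fekete's lemma gives
\[
k:=\inf_{s>0}\frac{\psi(s)}s=\lim_{s\to\infty}\frac{\psi(s)}s .
\]
Hence $g(s):=\psi(s)-ks$ is continuous, nonnegative, subadditive and not identically zero, and $g(s)/s\to0$ at infinity. With $b=e^{-t}$ and $p_i=e^{-s_i}$, condition \eqref{goal} reads
\begin{equation}\label{goal2}
g(t+s_i)<g(t)+g(s_i),\qquad i=1,\dots,\ell .
\end{equation}

Suppose $\{g>0\}$ is dense. Choose the $p_i$ so that all $g(s_i)>0$, and choose $\eta>0$ with $\eta s_i<g(s_i)$ for all $i$. Let $t$ maximize $g(t)-\eta t$ over $[0,\infty)$. Then $g(t+s_i)-g(t)\le\eta s_i$, which gives \eqref{goal2}.

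Otherwise, $g$ vanishes on an interval. Its zero set is closed under addition, so it contains a half-line. Let $t$ be the largest maximizer of $g$. Then $g(t+s)<g(t)$ for all $s>0$, and \eqref{goal2} holds for any choice of the $p_i$.
\end{proof}

\begin{Remark}\label{rem:ties}
\cite{HNZ20} allow the na\"{i}ve agent to use any selection of optimal stopping times. In Theorem~\ref{thm:power}(ii), stopping is strictly suboptimal on $(0,1)$ and uniquely optimal at $1$. The na\"{i}ve law and its iterates on $(0,1]$ are therefore the same for every selection.
\end{Remark}

For na\"{i}ve laws of arbitrary form, even the powers with $k>1$ admit counterexamples.

\begin{Corollary}\label{cor:identity}
The na\"{i}ve law is an equilibrium for every eventually constant payoff if and only if $w(p)=p$. For every other distortion, there is a payoff for which neither (a) nor (b) holds.
\end{Corollary}

\begin{proof}
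Let $w(p)=p$ and let $u$ be eventually constant. Then $Vu$ is the least concave majorant of $u$. Each continuation interval $(a,b)$ of $\hat\tau$ is bounded, and $u_{ab}=Vu\ge u$ on it. So $\hat\tau$ is an equilibrium.

For the converse, Theorem~\ref{thm:power}(ii) leaves only $w(p)=p^k$ with $k>1$. Let $h(x):=x^k\wedge1$, so that $Vh=h$, and let $(a,b)=(\frac12,1)$. For $0<r<1$ we have $(1+r)^k-1>r^k(2^k-1)$, because $(z+1)^k-z^k$ is strictly increasing in $z=1/r$. This says that $h>h_{ab}$ on $(a,b)$. Set $u:=(h+h_{ab})/2$ on $(a,b)$ and $u:=h$ elsewhere. Since $u\le h$ and $u_{01}=h$ on $[0,1]$, we get $Vu=h$. Thus $(a,b)$ is a continuation interval of $\hat\tau$, and $u>u_{ab}$ on it.

Finally, an eventually constant payoff has $N(u)\ne\emptyset$, which excludes (a).
\end{proof}

\subsection{Examples: A Call Option and a Capped Payoff}

\begin{Example}\label{eg:call}
Let $u(x)=(x-1)^+$ and $w(p)=(3p+p^3)/4$. For convex payoffs, Theorem 4.5 of \cite{XZ13} gives $Vu(x)=\sup_{0<p\le1}w(p)u(x/p)$. Clearly $Vu>u$ on $(0,1]$. For $x>1$ and $0<p<1$,
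\[
w(p)u(x/p)>u(x)\iff x<H(p):=\frac{p(1-w(p))}{p-w(p)}=p+\frac4{1+p}.
\]
The function $H$ decreases strictly from $4$ to $3$ on $(0,1)$. Hence $\hat\tau=1_{(0,4)}$.

Now consider a law whose only continuation interval is $(0,b)$, with $3<b\le4$. For $0<p<1$, we have $u(pb)>u_{0b}(pb)$ if and only if
\[
b>\frac{H(p)}p=1+\frac4{p(1+p)} .
\]
Let $p_b\in(0,1)$ solve $p_b(1+p_b)=4/(b-1)$. By \eqref{kernel}, $\Theta$ adds $(p_bb,b)$ to the kernel, and the new threshold $p_bb=H(p_b)$ lies in $(3,b)$. Starting from $b_0=4$, we obtain $\Theta^n\hat\tau=1_{(0,b_n]}$ for $n\ge1$, with $b_0>b_1>\dots>3$. Since $p_{b_n}=b_{n+1}/b_n\to1$, we have $b_n\downarrow3$. Thus
\[
\hat\tau=1_{(0,4)},\qquad\hat\tau_*=1_{(0,3]},
\]
and no finite iterate is an equilibrium.
\end{Example}

\begin{Example}\label{eg:cap}
Let $u(x)=x\wedge1$. Suppose $w(p)>p$ on $(0,q)$ and $w(p)<p$ on $(q,1)$ for some $q\in(0,1)$, as for an inverse $S$-shaped Prelec function. Any $x<1$ lies in an interval $(a,b)\subset(0,1)$ with $(x-a)/(b-a)<q$, and then $u_{ab}(x)>x$. Hence $\hat\tau=1_{(0,1)}$. For $b\le1$, the inequality $u>u_{0b}$ holds exactly on $(qb,b)$. It follows that $\Theta^n\hat\tau=1_{(0,q^n]}$ for $n\ge1$, and $\hat\tau_*$ stops at once everywhere.\footnote{This differs from the conclusion $\hat\tau_*=\hat\tau$ of Proposition 4.2(i) in the arXiv version of \cite{HNZ20}. The proof there evaluates continuation as if the threshold $y^*$ were reached with probability one, whereas it is reached with probability $x/y^*$.}
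\end{Example}

\section{Never-Stopping and the Size of the Na\"{i}ve Stopping Set}\label{sec:never}

\subsection{An Exact Condition for Never-Stopping}

Define
\[
\Lambda(c):=\sup_{0<t\le1}\frac{w(ct)}{\bar w(t)}\in(0,\infty],\qquad0<c\le1 .
\]
This compares the weight of an unlikely gain with that of a loss which is $1/c$ times as likely. As $\Lambda$ is nondecreasing, the limit $\Lambda(0+)$ exists.

\begin{Theorem}\label{thm:never}
\begin{itemize}
\item[(i)] If $\Lambda(0+)>0$, then $N(u)=\{x>0:u(x)=\sup u\}$ for every payoff $u$.
\item[(ii)] If $\Lambda(0+)=0$, then there is a bounded payoff $u$ that does not attain its supremum and has $1\in N(u)$.
\end{itemize}
\end{Theorem}

\begin{proof}
(i) States at which $u$ is maximal clearly belong to $N(u)$. Suppose $u(z)>u(x)$, and fix $0<\lambda<\Lambda(0+)$. For each $c\in(0,1]$, choose $t=t_c$ with $w(ct)>\lambda\bar w(t)$. Then $\bar w(t_c)\le w(c)/\lambda$, so $t_c\to0$ as $c\downarrow0$. For small $c$ we may thus define a gamble $Y$ at $x$ which equals $x-c(z-x)$ with probability $t$, equals $z$ with probability $ct$, and equals $x$ otherwise. By \eqref{gainloss},
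\[
\E_w[u(Y)]-u(x)\ge\bar w(t)\Big[\lambda\big(u(z)-u(x)\big)-\big(u(x)-u(x-c(z-x))\big)\Big].
\]
Since $u$ is continuous, this is positive for small $c$.

(ii) Choose $c_0\in(0,1]$ with $\Lambda(c_0)<\infty$. Set $\phi(0):=0$ and
\[
\phi(r):=\int_1^2\Lambda\big(c_0\sqrt{(rs)\wedge1}\big)\,ds,\qquad0<r\le1 .
\]
Then $\phi$ is continuous and nondecreasing on $[0,1]$, and $\phi(r)\ge\Lambda(c_0\sqrt r)$. With $z:=1+2/c_0$, define
\[
u(y):=\phi(1)-\phi\big((1-y)^+\big)+\tfrac12\big(1-e^{-(y-z)^+}\big).
\]
Let $Y$ be a gamble at $1$ that is not a.s.\ equal to $1$. By \eqref{budget} and $\int_0^1dr/(2\sqrt r)=1$, there is $r\in(0,1)$ with $t:=F(r)\ge m/(2\sqrt r)$. The loss term in \eqref{gainloss} is at least $\bar w(t)\phi(r)>0$. For $y\ge z$ we have $\P[Y>y]\le c_0m/2\le c_0\sqrt r\,t$. So the gain term is at most
\[
\tfrac12w(c_0\sqrt r\,t)\le\tfrac12\Lambda(c_0\sqrt r)\,\bar w(t)\le\tfrac12\bar w(t)\phi(r).
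\]
Hence $\E_w[u(Y)]<u(1)$.
\end{proof}

\begin{Example}
For Prelec's function $w(p)=\exp(-a(-\log p)^\alpha)$ with $a>0$ and $0<\alpha<1$, we have $\bar w(t)\sim at^\alpha$ as $t\downarrow0$, while $w(ct)/t^\alpha\to\infty$. Thus $\Lambda\equiv\infty$. The na\"{i}ve agent never stops for any strictly increasing payoff, however irregular. Since $X_\infty=0$, the law $\Theta\hat\tau$ stops at once, and alternative (a) holds.
\end{Example}

\subsection{Distortions with Power Tails}

We say that $w$ \emph{has exponents $(\gamma,\delta)$} if $w(p)/p^\gamma$ and $\bar w(p)/p^\delta$ are bounded above and away from zero on $(0,1]$. For $0<\gamma<1$, the Tversky--Kahneman distortions $p^\gamma/(p^\gamma+(1-p)^\gamma)^{1/\gamma}$ have exponents $(\gamma,\gamma)$. The distortions
\begin{equation}\label{walpha}
w_\alpha(p):=\frac{\alpha p^\gamma}{\alpha p^\gamma+(1-p)^\delta},\qquad\alpha>0,
\end{equation}
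have exponents $(\gamma,\delta)$. For $\delta=\gamma$ they form the Goldstein--Einhorn family.

\begin{Definition}
A sequence $y_0<y_1<\dots<y_n$ is convex, of length $n$, if the differences $y_i-y_{i-1}$ are nondecreasing in $i$. A set is sparse if the lengths of the convex sequences in it are bounded.
\end{Definition}

For instance, $\{2\}\cup\{2-2^{-j}:j\ge0\}$ is sparse, while its mirror image $\{1\}\cup\{1+2^{-j}:j\ge0\}$ is not. Every sparse set is at most countable (Lemma~\ref{lem:sparse}).

\begin{Theorem}\label{thm:size}
Let $w$ have exponents $(\gamma,\delta)$ with $0<\gamma<1$ and $\delta>0$. Consider only strictly increasing payoffs $u$.
\begin{itemize}
\item[(i)] If $\delta>\gamma$, then $N(u)=\emptyset$.
\item[(ii)] If $\delta=\gamma$, then $N(u)\cap[l,R]$ is sparse for all $0<l<R<\infty$, so $N(u)$ is at most countable. Conversely, every finite subset of $(0,\infty)$ equals $N(u)$ for some $u$. Every sparse compact subset of $(0,\infty)$ equals $N(u)$ for some $u$ when $w=w_\alpha$ and $\alpha$ is small enough, depending on the set.
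\item[(iii)] If $\delta<\gamma$, then $N(u)$ has Hausdorff dimension at most $\gamma$. For some $u$, it is a Cantor set of positive dimension. For each $d<\gamma$, it is a Cantor set of dimension greater than $d$ for some $u$ when $w=w_\alpha$ and $\alpha$ is small enough.
\end{itemize}
The payoffs in the existence statements can be taken bounded and absolutely continuous.
\end{Theorem}

We prove the restrictions on $N(u)$ here. The existence statements are proved in Appendix~\ref{app:B}.

\begin{proof}[Proof of the restrictions]
If $\delta>\gamma$, then $\Lambda\equiv\infty$, and (i) follows from Theorem~\ref{thm:never}.

Fix $R>0$, and let $x\in N(u)$ and $0<r\le x\le R$. Applying \eqref{twopoint} on $[x-r,R+1]$ gives
\begin{equation}\label{cusp}
u(x)-u(x-r)\ge w\Big(\frac r{R+1}\Big)\big(u(R+1)-u(R)\big)\ge c\,r^\gamma,
\end{equation}
where $c>0$ depends only on $u$, $w$ and $R$. Hence an $r$-separated subset of $N(u)\cap(0,R]$ has at most $1+u(R)/(cr^\gamma)$ points. This proves the dimension bound in (iii).

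Now let $\delta=\gamma$, and let $y_0<\dots<y_n$ be a convex sequence in $N(u)\cap[l,R]$, with $g_i:=y_i-y_{i-1}$. Consider the function
\[
y\mapsto(1-t)1_{[0,y_0)}(y)+\sum_{i=1}^n\frac{t\,y_0}{n\,g_i}\,1_{[y_{i-1},y_i)}(y).
\]
For small $t>0$ it is nonincreasing, by convexity of the sequence, and its integral is $y_0$. It therefore equals $\P[Y>y]$ for a gamble $Y$ at $y_0$. Since $y_0\in N(u)$, we obtain from \eqref{gainloss}, and from \eqref{cusp} at each $y_i$, that
\[
\bar w(t)\,u(R)\ge\sum_{i=1}^nw\Big(\frac{t\,y_0}{n\,g_i}\Big)\,c\,g_i^\gamma\ge c'\,l^\gamma\,t^\gamma\,n^{1-\gamma},
\]
where $c'>0$ depends only on $u$, $w$ and $R$. As $\bar w(t)/t^\gamma$ is bounded and $\gamma<1$, this bounds $n$.
\end{proof}

The last step has a simple interpretation. By \eqref{cusp}, the payoff rises steeply just below each stopping state. Such a state is therefore an attractive prize for the selves beneath it. An agent who overweights small probabilities gains a factor of order $n^{1-\gamma}$ by spreading one stake over $n$ of these prizes. At the critical exponent, this outweighs the risk of losing the stake once $n$ is large.

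\section{Conclusions}\label{sec:conclusions}

The two patterns observed by \cite{HNZ20} have different causes. A threshold-type na\"{i}ve law is guaranteed to be an equilibrium only under the convex power distortions. Never-stopping is guaranteed by a comparison of the two tails of $w$, and two of the standard inverse $S$-shaped families lie just outside its range. Under these two families, the stopping states of a na\"{i}ve agent with a strictly increasing payoff can form any finite set, but never an uncountable one.

Our sharpness statements in Theorem~\ref{thm:size} let $w$ vary with its exponents fixed. We have not determined which infinite sparse sets occur for one given distortion with $\delta=\gamma$, nor the supremum of the dimensions for one given distortion with $\delta<\gamma$.

\appendix

\section{Proofs for Section~\ref{sec:threshold}}\label{app:A}

The function $U$ is nondecreasing and lower semicontinuous, with $U(0)=0$ and $U=1$ on $[1,\infty)$. By the Lindel\"{o}f property, it is the supremum of a countable subfamily of $\Sc$. Since $V$ is monotone, $\Sc$ is closed under finite maxima. We may therefore fix $v_n\in\Sc$ with $v_n\uparrow U$ pointwise.

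\begin{proof}[Proof of Lemma~\ref{lem:envelope}]
Clearly $VU=U$ on $\{0\}\cup[1,\infty)$. Suppose $U(x)<c<VU(x)$ for some $x\in(0,1)$; then $c<1$. By monotone convergence, $Vv(x)>c$ for some $v\in\Sc$. By left-continuity, $Vv(x')>c$ for some $x'\in(0,x)$. Let $f$ be the continuous function that is $0$ on $[0,x']$, affine on $[x',x]$, and $c$ on $[x,\infty)$. On $(0,1)$ we have both $Vv>v$ and $Vv>f$. Hence $v\vee f\in\Sc$, which contradicts $f(x)>U(x)$. Thus $VU=U$.

By \eqref{twopoint}, $w(x/y)U(y)\le U(x)\le U(y)$ for $0<x<y$. So $U$ is continuous on $(0,\infty)$.

To prove \eqref{casino}, let $h(r):=U(a+r(b-a))-U(a)$ for $r\ge0$. If $Y$ is a gamble at $r$, then $a+(b-a)Y$ is a gamble at $a+r(b-a)$. Therefore $Vh=h$. Let $v\in\Sc$. The upper semicontinuous function $h(1)v-h$ is nonpositive on $\{0\}\cup[1,\infty)$. If it were positive somewhere, then $h(1)>0$, and it would attain its maximum $c>0$ at some $r\in(0,1)$. This would give
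\[
h(1)Vv(r)\le Vh(r)+c=h(1)v(r),
\]
contrary to $v\in\Sc$. Hence $h\ge h(1)v$. Taking the supremum over $v$ yields \eqref{casino}.

Suppose $U(a)=U(b)$ for some $0\le a<b\le1$. Since $U\ge w$, we have $a>0$. Applying \eqref{casino} on $[a,1]$ at the point $b$ forces $U(a)=1$. Applying it on intervals starting at $0$ then gives $U(a^n)\ge U(a)^n=1$ for all $n$. So $U=1$ on $(0,1]$.

Suppose instead that $c:=U(0+)>0$. Letting $a\downarrow0$ in \eqref{casino} with $b=1$ gives $U(r)\ge c+(1-c)U(r)$ for $r\in(0,1]$. Again $U=1$ on $(0,1]$. This proves the last assertion.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:realize}]
For $n\ge2$, let $\theta:=1-1/n$ and $H_n:=U^\theta\ge U$. For a gamble $Y$ at $x$, Jensen's inequality gives
\begin{equation}\label{jensen}
\int H_n\,dQ_Y\le\Big(\int U\,dQ_Y\Big)^\theta\le H_n(x).
\end{equation}
Thus $VH_n=H_n$. Define
\[
f_n(x):=H_n(b)\,w\Big(\frac{(x-\theta b)^+}{b-\theta b}\Big)^2\quad(0\le x\le b),
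\qquad
u_n:=\begin{cases}v_n\vee f_n&\text{on }[0,b],\\ H_n&\text{on }[b,\infty).\end{cases}
\]
By \eqref{twopoint} for $H_n$ on $[\theta b,b]$, we have $f_n\le H_n$, with equality at $b$. So $u_n$ is an eventually constant payoff and $v_n\le u_n\le H_n$. In particular, $u_n\to U$ pointwise.

For $x\ge b$, we have $Vu_n(x)\le H_n(x)=u_n(x)$. For $0<x<b$, we have $Vu_n(x)\ge Vv_n(x)>v_n(x)\ge0$. If moreover $x>\theta b$, then \eqref{twopoint} gives
\[
Vu_n(x)\ge H_n(b)\,w\Big(\frac{x-\theta b}{b-\theta b}\Big)>f_n(x).
\]
Hence $N(u_n)=[b,\infty)$.

Let $\tau$ be optimal at $b$, and put $Y:=X^b_\tau$. Then $\int u_n\,dQ_Y=H_n(b)$. Thus $u_n=H_n$ holds $Q_Y$-a.s., and both inequalities in \eqref{jensen} are equalities at $x=b$. By strict concavity, $U$ is $Q_Y$-a.s.\ constant. Consequently $u_n=u_n(b)$ holds $Q_Y$-a.s. On the other hand, $u_n(0)=0<u_n(b)$, and $u_n(x)<Vu_n(x)\le Vu_n(b)=u_n(b)$ for $0<x<b$. So $Y\ge b$ a.s., and $\E[Y]\le b$ gives $Y=b$ a.s. By optional sampling, $X^b_{t\wedge\tau}\ge b$ for all $t$. As $X^b$ enters $(0,b)$ immediately, $\tau=0$ a.s.
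\end{proof}

\section{The Constructions in Theorem~\ref{thm:size}}\label{app:B}

Throughout this appendix, $w$ has exponents $(\gamma,\delta)$ with $0<\delta\le\gamma<1$. Put
\[
\chi(w):=\sup\Big\{\frac{w(p)}{p^\gamma}\cdot\frac{q^\delta}{\bar w(q)}:\ p,q>0,\ p+q\le1\Big\}<\infty .
\]
For the distortions \eqref{walpha} with $\alpha\le1$,
\begin{equation}\label{chi}
\chi(w_\alpha)\le\sup_{0<p<1}\ \alpha\,\frac{\alpha+(1-p)^\delta}{\alpha p^\gamma+(1-p)^\delta}\le2\alpha,
\end{equation}
because the denominator is at least $\alpha$ and at least $(1-p)^\delta$.

\begin{Lemma}\label{lem:criterion}
Let $u$ be a bounded payoff, and let $Y$ be a gamble at $x$ that is not a.s.\ equal to $x$. With $F$ and $m$ as in \eqref{budget}, set
\[
G:=\int_x^\infty\Big(1\wedge\frac m{y-x}\Big)^\gamma du(y),\qquad L:=\int_0^xF(x-y)^\delta\,du(y).
\]
If $\chi(w)G<L$, then $\E_w[u(Y)]<u(x)$.
\end{Lemma}

\begin{proof}
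Let $D\in(0,\infty)$ be the infimum of $\bar w(q)/q^\delta$ over the nonzero values $q$ of $F$ on $(0,x]$. If $y>x$ and $p=\P[Y>y]$, then $p+q\le1$ for all these $q$. Hence $w(p)\le\chi(w)Dp^\gamma$. By \eqref{gainloss} and \eqref{budget}, $\E_w[u(Y)]-u(x)\le D(\chi(w)G-L)$.
\end{proof}

Each payoff below is strictly increasing, and is locally Lipschitz outside the prescribed compact set $A$. Since $\gamma<1$, inequality \eqref{cusp} then gives $N(u)\subseteq A$. It will remain to check the condition of Lemma~\ref{lem:criterion} at the points of $A$.

\subsection{The Case $\delta=\gamma$}

The \emph{gaps} of a compact set are the bounded components of its complement in the real line.

\begin{Lemma}\label{lem:sparse}
Suppose every convex sequence in $A$ has length at most $n$.
\begin{itemize}
\item[(i)] For each $x\in A$, the set $A$ meets $(x+2^i,x+2^{i+1}]$ for at most $2n$ integers $i$. In particular, $A$ is at most countable.
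\item[(ii)] If $A$ is compact with diameter $D$, then its gaps $I$ satisfy $\sum_I|I|^\gamma\le C_nD^\gamma$, where $C_n$ depends only on $n$ and $\gamma$.
\end{itemize}
\end{Lemma}

\begin{proof}
(i) Otherwise there are $n+1$ such integers of the same parity. Choose a point of $A$ for each. The distances of these points from $x$ more than double at each step. Together with $x$, they therefore form a convex sequence of length $n+1$, a contradiction. Thus each point of $A$ is isolated from the right, and $A$ is at most countable.

(ii) We use induction on $n$, with $C_0=0$. Let $z:=\max A$ and $B_j:=[z-2^{-j}D,\,z-2^{-j-1}D]$ for $j\ge0$. A convex sequence in $A\cap B_j$ remains convex when $z$ is appended, so it has length at most $n-1$. Hence the gaps contained in $B_j$ contribute at most $C_{n-1}(2^{-j}D)^\gamma$. Every gap has its left endpoint in some $B_j$. For each $j$, at most one gap starts in $B_j$ without being contained in it, and its length is at most $2^{-j}D$. So $C_n:=(C_{n-1}+1)/(1-2^{-\gamma})$ works.
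\end{proof}

\begin{proof}[Proof of the existence statements in Theorem~\ref{thm:size}(ii)]
For the empty set, take $u(x)=1-e^{-x}$. Let $A\subset(0,\infty)$ be nonempty, sparse and compact, with $z:=\max A$ and with $n$ as in Lemma~\ref{lem:sparse}. Given weights $\eps_I,\eps_\infty\in(0,1]$, let $u$ be the absolutely continuous payoff with density
\[
u'(y)=\begin{cases}\eps_I\,\gamma\,(b-y)^{\gamma-1}&\text{on each gap }I=(a,b)\text{ of }A\cup\{0\},\\ \eps_\infty\,e^{-y}&\text{on }(z,\infty).\end{cases}
\]
By Lemma~\ref{lem:sparse}, $u$ is bounded and strictly increasing. It is locally Lipschitz off $A$.

Fix $x\in A$. On a gap $(a,b)$ with $a\ge x$, we have $y-x\ge(y-a)(b-x)/(b-a)$. Therefore
\[
\int_a^b(y-x)^{-\gamma}(b-y)^{\gamma-1}dy\le\Big(\frac{b-a}{b-x}\Big)^\gamma\int_0^1r^{-\gamma}(1-r)^{\gamma-1}dr .
\]
Group these gaps by the integer $i$ for which $2^i<b-x\le2^{i+1}$. There are at most $2n$ groups. In each group, the sum of $((b-a)/(b-x))^\gamma$ is at most $2^\gamma C_n$, by Lemma~\ref{lem:sparse}(ii) applied to $A\cap[x,x+2^{i+1}]$. Including the integral over $(z,\infty)$, we find
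\begin{equation}\label{Gbound}
G\le m^\gamma\int_x^\infty(y-x)^{-\gamma}du(y)\le C\,\eps^+(x)\,m^\gamma .
\end{equation}
Here $C$ depends only on $n$ and $\gamma$, and $\eps^+(x)$ is the supremum of the weights used to the right of $x$.

Next, suppose that
\begin{equation}\label{lowercusp}
u(x)-u(x-r)\ge c\,r^\gamma\qquad\text{for }0<r\le x .
\end{equation}
As $F$ is nonincreasing, integration over its level sets and the reversed form of \eqref{hardy} give
\begin{equation}\label{Lbound}
L\ge c\int_0^xF(r)^\gamma\,d(r^\gamma)\ge c\,m^\gamma .
\end{equation}

Take all weights equal to $1$. Up to a countable set, $(x-r,x)$ is a disjoint union of right-hand end segments of gaps of $A\cup\{0\}$, whose lengths $r_i$ sum to $r$. Thus $u(x)-u(x-r)=\sum_ir_i^\gamma\ge r^\gamma$, and \eqref{lowercusp} holds with $c=1$. By \eqref{chi}, \eqref{Gbound} and \eqref{Lbound}, Lemma~\ref{lem:criterion} applies to $w_\alpha$ whenever $\alpha\le1$ and $2\alpha C<1$.

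Finally, let $A=\{x_1<\dots<x_\ell\}$ be finite and let $w$ be given. Put $x_0:=0$, and write $\eps_j$ for the weight of $(x_{j-1},x_j)$. At $x_j$, inequality \eqref{lowercusp} holds with $c=c_j:=\eps_j(1-x_{j-1}/x_j)^\gamma$. Choose $\eps_1,\dots,\eps_\ell,\eps_\infty$ successively so that $\chi(w)C\eps^+(x_j)<c_j$ for all $j$. Lemma~\ref{lem:criterion} again applies.
\end{proof}

\begin{Remark}
When $A$ is a single point, this payoff is strictly increasing and $S$-shaped. So an $S$-shaped payoff with unattained supremum and the condition $w'(0+)=\infty$ do not by themselves imply never-stopping; compare Proposition 4.3 of \cite{HNZ20}.
\end{Remark}

\subsection{The Case $\delta<\gamma$}

\begin{proof}[Proof of the existence statements in Theorem~\ref{thm:size}(iii)]
Fix $\delta<s<\theta<\gamma$ and $0<\rho<2^{-1/s}$. Put $\lambda:=\frac12-\rho>0$ and $M:=1/(1-2\rho^s)$. Starting from $[1,2]$ at level $0$, give each interval of level $n$ two children, namely its two closed end subintervals of length $\rho^{n+1}$. The resulting Cantor set $A$ has Hausdorff dimension $\log2/\log(1/\rho)$.

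To an interval of level $n$ with left endpoint $a$, attach the mass $\rho^{ns}$, spread uniformly over $[a-\lambda\rho^{n+1},a]$. Let $\mu$ be the sum of these measures; its total mass is $M$. For $\eps\in(0,1]$, set
\[
u(y):=\mu([0,y])+\eps(1-e^{-y}).
\]
This payoff is bounded, strictly increasing and absolutely continuous. A compact set disjoint from $A$ meets the supports of only finitely many of the masses, so $u$ is locally Lipschitz off $A$.

Fix $x\in A$ and a gamble at $x$ that is not a.s.\ equal to $x$. Let $I_0\supset I_1\supset\cdots$ be the intervals containing $x$, and let $P$ be the set of $n$ for which $I_{n+1}$ is the left child of $I_n$.

\textbf{Step 1: Bounding $m$ in terms of $L$.} Let $d_{-1}:=2$. For $n\ge0$, let $d_n:=2\rho^{n+1}$ if $n\in P$, and $d_n:=2\rho^n$ otherwise. This sequence is nonincreasing and tends to $0$. The mass attached to $I_n$ lies in $[x-d_n,x]$, so $L\ge\rho^{ns}F(d_n)^\delta$. By \eqref{budget},
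\begin{equation}\label{mbound}
m\le\sum_{n\ge0}d_{n-1}F(d_n)\le\sum_{n\ge0}d_{n-1}\Big(1\wedge(L\rho^{-ns})^{1/\delta}\Big).
\end{equation}
In particular, $L>0$.

Fix $j\in P$ and put $z_j:=L\rho^{-(j+1)s}$. In \eqref{mbound}, use $d_j=2\rho^{j+1}$ for the term $n=j+1$, and $d_{n-1}\le2\rho^{n-1}$ for all other terms. Bound $1\wedge y^{1/\delta}$ by $y^{1/\delta}$ when $n\le j$, and by $y^{1/\theta}$ when $n>j$. This gives
\[
m\rho^{-j}\le2z_j^{1/\delta}\sum_{i\ge1}\rho^{i(s/\delta-1)}+2z_j^{1/\theta}\Big(\rho+\sum_{i\ge1}\rho^{i(1-s/\theta)}\Big).
\]
Both series converge, since $\delta<s<\theta$. Therefore
\begin{equation}\label{mz}
m\rho^{-j}\le\eta(\rho)\max\big\{z_j^{1/\delta},z_j^{1/\theta}\big\},
\end{equation}
where $\eta(\rho)$ is finite, does not depend on $x$, $j$ or the gamble, and tends to $0$ as $\rho\downarrow0$.

\textbf{Step 2: Bounding $G$ in terms of $L$.} All the mass of $\mu$ to the right of $x$ is attached to intervals contained in the right child of $I_j$, for some $j\in P$. For a given $j$, this mass totals $M\rho^{(j+1)s}=ML/z_j$. Its distance from $x$ is at least $(1-2\rho)\rho^j-\lambda\rho^{j+2}\ge\lambda\rho^j$. Hence the contribution of $\mu$ to $G$ is at most
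\[
M\lambda^{-\gamma}L\sum_{j\in P}z_j^{-1}\big(1\wedge m\rho^{-j}\big)^\gamma .
\]
By \eqref{mz}, a term with $z_j\le1$ is at most $\eta^\gamma z_j^{\gamma/\theta-1}$. Since $(1\wedge y)^\gamma\le y^{\delta/2}$, a term with $z_j>1$ is at most $\eta^{\delta/2}z_j^{-1/2}$. The $z_j$ belong to a geometric progression of ratio $\rho^{-s}>2$. So the contribution of $\mu$ is at most $C(\rho)L$, where
\[
C(\rho):=M\lambda^{-\gamma}\Big(\frac{\eta(\rho)^\gamma}{1-2^{1-\gamma/\theta}}+\frac{\eta(\rho)^{\delta/2}}{1-2^{-1/2}}\Big).
\]
Note that $C(\rho)<\infty$, and $C(\rho)\to0$ as $\rho\downarrow0$.

The rest of $G$ is at most $\eps m^\gamma\int_0^\infty r^{-\gamma}e^{-r}dr$. By \eqref{mbound},
\[
m\le2\rho^{-1}L^{1/\theta}\sum_{n\ge0}\rho^{n(1-s/\theta)} .
\]
As $\gamma>\theta$ and $L\le M+1$, it follows that
\[
G\le\big(C(\rho)+\eps\,C'(\rho)\big)L,
\]
with $C'(\rho)$ finite and independent of $x$, $\eps$ and the gamble.

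\textbf{Step 3: Choosing the parameters.} If $\chi(w)C(\rho)<1$, then Lemma~\ref{lem:criterion} gives $N(u)=A$ for small $\eps$. For a given $w$, this condition holds when $\rho$ is small, which yields a Cantor set of positive dimension.

Given $d<\gamma$, choose $s>d$, and then $\rho$ so close to $2^{-1/s}$ that $\log2/\log(1/\rho)>d$. By \eqref{chi}, we have $\chi(w_\alpha)C(\rho)<1$ for all small $\alpha$. This completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Dubins and Savage(1965)]{DS65}
Dubins, L.~E. and Savage, L.~J. (1965), \emph{How to Gamble If You Must: Inequalities for Stochastic Processes}, McGraw-Hill.

\bibitem[Duraj(2019)]{Duraj}
Duraj, J. (2019), `Optimal stopping with general risk preferences', working paper.

\bibitem[Ebert and Strack(2015)]{ES15}
Ebert, S. and Strack, P. (2015), `Until the bitter end: on prospect theory in a dynamic context', \emph{American Economic Review} \textbf{105}, 1618--1633.

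\bibitem[Goldstein and Einhorn(1987)]{GE87}
Goldstein, W.~M. and Einhorn, H.~J. (1987), `Expression theory and the preference reversal phenomena', \emph{Psychological Review} \textbf{94}, 236--254.

\bibitem[He and Hu(2024)]{HH24}
He, X.~D. and Hu, S. (2024), `Never stop or never start? Optimal stopping under a mixture of CPT and EUT preferences', \emph{Journal of Economic Theory}, article 105925.

\bibitem[He et~al.(2019)]{HHOZ19}
He, X.~D., Hu, S., Ob{\l}\'{o}j, J. and Zhou, X.~Y. (2019), `Optimal exit time from casino gambling: strategies of precommitted and naive gamblers', \emph{SIAM Journal on Control and Optimization} \textbf{57}, 1845--1868.

\bibitem[Henderson et~al.(2017)]{HHT17}
Henderson, V., Hobson, D. and Tse, A.~S.~L. (2017), `Randomized strategies and prospect theory in a dynamic context', \emph{Journal of Economic Theory} \textbf{168}, 287--300.

\bibitem[Hu and Zhou(2024)]{HZ24}
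Hu, S. and Zhou, Z. (2024), `From time-inconsistency to time-consistency for optimal stopping problems', arXiv:2404.02498.

\bibitem[Huang and Nguyen-Huu(2018)]{HN18}
Huang, Y.-J. and Nguyen-Huu, A. (2018), `Time-consistent stopping under decreasing impatience', \emph{Finance and Stochastics} \textbf{22}, 69--95.

\bibitem[Huang et~al.(2020)]{HNZ20}
Huang, Y.-J., Nguyen-Huu, A. and Zhou, X.~Y. (2020), `General stopping behaviors of na\"{i}ve and noncommitted sophisticated agents, with application to probability distortion', \emph{Mathematical Finance} \textbf{30}, 310--340. Statement numbers refer to arXiv:1709.03535.

\bibitem[Prelec(1998)]{Prelec98}
Prelec, D. (1998), `The probability weighting function', \emph{Econometrica} \textbf{66}, 497--527.

\bibitem[Schmidt and Zank(2005)]{SZ05}
Schmidt, U. and Zank, H. (2005), `What is loss aversion?', \emph{Journal of Risk and Uncertainty} \textbf{30}, 157--167.

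\bibitem[Strotz(1955)]{S55}
Strotz, R.~H. (1955), `Myopia and inconsistency in dynamic utility maximization', \emph{Review of Economic Studies} \textbf{23}, 165--180.

\bibitem[Tversky and Kahneman(1992)]{TK92}
Tversky, A. and Kahneman, D. (1992), `Advances in prospect theory: cumulative representation of uncertainty', \emph{Journal of Risk and Uncertainty} \textbf{5}, 297--323.

\bibitem[Xu and Zhou(2013)]{XZ13}
Xu, Z.~Q. and Zhou, X.~Y. (2013), `Optimal stopping under probability distortion', \emph{Annals of Applied Probability} \textbf{23}, 251--282.

\end{thebibliography}

\end{document}
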